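# Star Packing and the Approximability of Maximum Quadratic Assignment with a Prescribed Pattern

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study maximum quadratic assignment when one matrix, the pattern, is prescribed and the other is an arbitrary non-negative input. Assuming the randomized Gap Exponential Time Hypothesis, we show that algorithms based on star packing are optimal, up to a constant factor depending on the exponent of the running time, for every fixed weighted pattern and for every constructible family of $d$-regular $n$-vertex patterns with $d=n^{o(1)}$. Under the same hypothesis, a hereditary class of patterns, placed in hosts of arbitrary size, has a polynomial time constant-factor approximation if and only if its degeneracy is bounded.

**Key Words.** Quadratic assignment, Star packing, Approximation algorithm, Hardness of approximation.

**1. Introduction.** The MAXIMUM QUADRATIC ASSIGNMENT PROBLEM (QAP) asks for a heaviest copy of one weighted graph in another. We are given symmetric $n\times n$ matrices $A=(a_{ij})$ and $B=(b_{ij})$ with non-negative integer entries and zero diagonals, and we seek a permutation $\pi$ that maximizes $\sum_{i<j}a_{ij}b_{\pi(i)\pi(j)}$. We call $A$ the *pattern* and $B$ the *host*, and denote the optimal value by $OPT$. The triangle inequality is not assumed. The *graph* of $A$ consists of the pairs with $a_{ij}>0$, and we assume that it has an edge. Unweighted graphs are identified with 0-1 matrices. A pattern that is smaller than the host is padded with isolated vertices.

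Many optimization problems are obtained by prescribing the pattern. A Hamiltonian cycle gives the MAXIMUM TRAVELING SALESMAN PROBLEM, a clique gives DENSEST $k$-SUBGRAPH, and a grid or a hypercube gives the problem of building the most profitable network of that shape. A *star forest*, that is, a union of vertex-disjoint stars, gives MAXIMUM CAPACITATED STAR PACKING. Arkin, Hassin, Rubinstein, and Sviridenko [2] showed that this last problem has a $\frac13$-approximation for all star sizes and all non-negative hosts.

Star packing also gives an algorithm for any other pattern: keep a star forest of the pattern, place it well, and ignore the remaining edges. For a $d$-regular pattern this loses a factor of order $d$. We ask which patterns have enough structure to allow a substantially better algorithm.

The answer involves the following parameters. Let $w(A)$ be the total edge weight of $A$, and let
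$$s(A)=\sum_i\max_j a_{ij}.$$
The heaviest star forest of $A$ has weight between $s(A)/4$ and $s(A)$. The *degeneracy* of a graph is the largest $D$ such that some subgraph has minimum degree $D$. The maximal such subgraph is its *core*. A family of patterns is *constructible* if, given any large $M$, one can produce in polynomial time a member whose order is between $M$ and $M^2$.

*Previous Work.* For hosts that satisfy the triangle inequality, every pattern has a constant-factor approximation [3], [18]. For general hosts, Nagarajan and Sviridenko [18] obtained the ratio $\Omega(1/(\sqrt n\log^2n))$, using star packing as a subroutine. Makarychev, Manokaran, and Sviridenko [13] improved it to $\Omega(1/\sqrt n)$. They also excluded the ratio $2^{-\log^{1-\epsilon}n}$, unless NP has randomized quasi-polynomial algorithms. Their reduction builds both matrices, and so it does not apply to a prescribed pattern. The hereditary pattern classes for which an exact copy can be found efficiently were determined by Jansen and Marx [10].

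Lower bounds are known for clique patterns. Building on Manurangsi [14], Chalermsook et al. [5] showed under the Gap Exponential Time Hypothesis (Gap-ETH) that DENSEST $k$-SUBGRAPH has no $k^{-o(1)}$-approximation in time $f(k)n^{O(1)}$. Manurangsi, Rubinstein, and Schramm [16] excluded the ratio $\omega(1/k)$ under an average-case hypothesis on planted cliques.

There is a parallel question for MAXIMUM 2-CSP with a prescribed constraint graph. Its exact complexity is governed by treewidth [9], [17], and a general sufficient condition for approximation schemes is given in [19]. Nearly tight hardness of approximation is known for complete constraint graphs [7], and for bounded-degree graphs that are chosen by the reduction [12].

*Our Results.* The main result, Theorem 3, is a lower bound that holds separately for every constructible family of patterns of degree $n^{o(1)}$. It holds for 0-1 hosts, and also when the pattern has no isolated vertices. All lower bounds assume randomized Gap-ETH, which is stated in Section 3. We prove that:

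- For every constructible family of graphs with maximum degree $n^{o(1)}$ and a core of $n^{\Omega(1)}$ vertices, the best ratio attainable in polynomial time is $\Theta(1/D)$. This includes all such families of regular graphs. For example, the best ratio for the $n$-vertex hypercube is $\Theta(1/\log n)$.
- For every fixed weighted pattern $A$ and every $c\ge2$, the best ratio attainable in time $O(n^c)$ is $\Theta(s(A)/w(A))$. The constants in the ratio depend only on $c$.
- A hereditary class of graphs, with hosts of arbitrary size, has a polynomial time constant-factor approximation if and only if its degeneracy is bounded.
- For any class of constraint graphs, MAXIMUM 2-CSP over unrestricted finite domains has a polynomial time constant-factor approximation if and only if the class has bounded degeneracy.

The algorithms are simple, and the main contribution is the lower bound. It starts from the known gap between graphs with a large clique and graphs with no $K_{t,t}$. A random sampling step turns this into a gap between containing the whole pattern and containing only sparse parts of it. A random folding step then shrinks the host to the size of the pattern.

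**2. Approximations by Star Packing.** We repeatedly use the fact that a forest is a union of two star forests. To see this, root each tree and split the edges by the parity of the depth of their upper ends.

2.1. *Greedy Algorithm.* Suppose first that the graph of $A$ consists of vertex-disjoint stars $S_1,\dots,S_p$. A *placement* $X$ of a star is either empty, or an injective map of its center and some of its leaves into the host. A placed edge $ij$ has value $a_{ij}b_{X(i)X(j)}$, and $\mathrm{val}(X)$ is the sum of these values. The *load* $\ell(v)$ of a host vertex is the total value of the currently placed edges that touch it, and $\ell(X)$ is the total load of the image of $X$.

Algorithm Greedy (Figure 1) uses modified weights, as in [2], together with the doubling rule familiar from streaming matching [8]. For each location of the center, the best choice of leaves is an assignment problem, so the algorithm is polynomial. The resulting bound is in the spirit of [2], [13], and [18], and we include it for completeness.

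```
Greedy
  input
    A weighted star forest S_1,...,S_p and a host B.
  returns
    A permutation.
  begin
    for i = 1,...,p
      Let X_i be a placement of S_i maximizing val(X) - 2 l(X).
      Remove all placed edges that touch the image of X_i.
      Add the edges of X_i.
    return any permutation that extends the placed edges.
  end Greedy
```
Fig. 1. Algorithm Greedy.

THEOREM 1. *Greedy is a $\frac18$-approximation for weighted star forests. Consequently, QAP has a polynomial time $1/(16D)$-approximation, where $D$ is the degeneracy of the graph of $A$.*

PROOF. Let $\ell_i$ denote the loads just before Step $i$. Put $T=\sum_i\mathrm{val}(X_i)$ and $L=\sum_i\ell_i(X_i)$. The returned value is at least $T-L$. Since the empty placement is allowed, $T\ge2L$.

Let $O_i$ be the placement of $S_i$ in an optimal solution. Then
$$\mathrm{val}(O_i)-2\ell_i(O_i)\le \mathrm{val}(X_i)-2\ell_i(X_i).$$
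The images of the $O_i$ are disjoint, and $\ell_i(v)$ is at most the total value of the edges ever placed at $v$. Hence $\sum_i\ell_i(O_i)\le2T$. Summing over $i$ gives $OPT\le5T-2L\le8(T-L)$.

A graph of degeneracy $D$ is a union of $D$ forests, and hence of $2D$ star forests. One of them carries at least $OPT/(2D)$ in an optimal solution. We run Greedy on each of them and return the best permutation. □

2.2. *Small Patterns.* Degeneracy ignores the weights, and it may be determined by a negligible part of the pattern. For small patterns we can replace it by a finer parameter.

THEOREM 2. *If $A$ has $k$ non-isolated vertices, then an $s(A)/(6w(A))$-approximation can be computed with $O(n^2)+k^{O(k)}n\log n$ operations.*

PROOF. We ignore the isolated vertices of $A$. If $n=k$ we try all permutations, so assume $n>k$. For each host vertex $v$, let $\tau_v$ be the $k$th largest weight of an edge at $v$. Let $\tau$ be the $k$th largest of the numbers $\tau_v$. We return the better of two solutions.

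For the first solution, let every pattern vertex select its heaviest edge, with ties broken by a fixed order of the edges. The selected edges form a forest of weight at least $s(A)/2$, which contains a star forest of weight at least $s(A)/4$. Put the centers of this star forest at distinct vertices with $\tau_v\ge\tau$. Each of these vertices has $k$ edges of weight at least $\tau$, so the leaves can be placed one by one along such edges. The value is at least $\tau s(A)/4$.

The second solution is an optimal solution for the host $b'_{uv}=\max\{b_{uv}-\tau,0\}$. Let its value in that host be $OPT'$, and let $APX$ be the value in $B$ of the better solution. Since $s(A)\le2w(A)$,
$$OPT\le\tau w(A)+OPT'\le\Big(\frac{4w(A)}{s(A)}+1\Big)APX\le\frac{6w(A)}{s(A)}\,APX .$$

It remains to compute the second solution. We use a standard approach for hosts of bounded degree (compare [4]). The set $Z=\{v:\tau_v>\tau\}$ has fewer than $k$ vertices. Outside $Z$, the pairs with $b'_{uv}>0$ form a graph $\Gamma$ of maximum degree less than $k$. We enumerate the set $I$ of pattern vertices that are mapped into $Z$, together with their images. Let $J$ be the set of the other pattern vertices.

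A *piece* is an injective map $\varphi$ of a set $Y\subseteq J$ onto a connected vertex set of $\Gamma$. Its value is the contribution, under $b'$, of the pattern edges inside $Y$ and between $Y$ and $I$. There are at most $k^{O(k)}n$ pieces. The restriction of a solution to $J$ splits into pieces along the components of its image, and edges between these pieces contribute nothing. Conversely, disjoint pieces together contribute at least the sum of their values. So it suffices to find disjoint pieces of maximum total value whose domains partition $J$.

By [1], one can construct in time $2^{O(k)}n\log n$ a family of $2^{O(k)}\log n$ colorings of the host with $k$ colors, such that every $k$-set gets distinct colors in one of them. We name the colors by the pattern vertices in all $k!$ ways. For each resulting coloring and each $Y$, we keep the best piece in which $\varphi(i)$ has color $i$ for all $i\in Y$. Kept pieces with disjoint domains have disjoint images. Trying all partitions of $J$ therefore finds an optimal solution. □

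**3. A Lower Bound for Prescribed Patterns.** We use the hypothesis of Dinur [6] and of Manurangsi and Raghavendra [15], in its standard randomized, bounded-occurrence form.

*Gap-ETH.* There are constants $\delta,\epsilon\in(0,1)$ and $\Delta$ with the following property. Consider 3-CNF formulas with $m$ variables, each occurring in at most $\Delta$ clauses. No randomized algorithm with bounded error and running time $O(2^{\delta m})$ distinguishes satisfiable formulas from *far* formulas, in which every assignment falsifies at least $\epsilon m$ clauses.

The theorem lets us concentrate on a part $S$ of the pattern. Let $w(S)$ be the weight of the pattern edges inside $S$. Let $s_k(A)$ be the sum of the $k$ largest of the numbers $\max_j a_{ij}$. In the basic case $S$ consists of all $n$ vertices, and the ratio below is $\kappa\, s(A)/w(A)$.

THEOREM 3. *Assume Gap-ETH. For every integer $c\ge2$ there are constants $\kappa,\gamma>0$ such that the following holds. Consider any procedure that, given a large integer $M$, produces in time $O(n^c)$*

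- *a pattern $A$ of some order $n\in[M,M^2]$, whose graph has maximum degree at most $n^\gamma$, and*
- *a set $S$ of $k\ge n^{1/c}$ pattern vertices with $w(S)>0$.*

*Then no $O(n^c)$ time algorithm attains the ratio $\kappa\, s_k(A)/w(S)$ on these patterns for all large $M$. This is true even for 0-1 hosts, and for randomized algorithms that succeed with probability $\frac12$.*

Figure 2 outlines the reduction, and the next three subsections define and analyze its steps. Subgraphs need not be induced. A *common subgraph* of two graphs is a graph that is isomorphic to a subgraph of each. An event has *high probability* if its probability tends to 1 as $m$, and with it $N$, tends to infinity.

```
Reduce
  input
    A 3-CNF formula, a pattern A with graph H, and a set S of k vertices.
  returns
    A 0-1 host B on n vertices.
  begin
    G := the consistency graph of N random partial assignments.
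    Q := the colored product of H[S] and G.
    P := the subgraph of Q induced by a random sample of its vertices.
    h := a uniformly random map from V(P) to {1,...,k}.
    return the image B of P under h, padded to n vertices.
  end Reduce
```
Fig. 2. The reduction.

3.1. *Cliques and Bicliques.* The following lemma is essentially due to Chalermsook et al. [5], and the construction comes from [14]. We give a short proof of the form we need.

LEMMA 4. *For every $\eta\in(0,1)$ there are $\beta\in(0,1)$, an integer $t$, and a randomized algorithm with the following property. Given a formula with $m$ variables, $m$ large, it builds in time $N^2m^{O(1)}$ a graph $G$ with $N$ vertices, where $2^{\Omega(m)}\le N\le2^{\eta m}$. With high probability:*

(a) *if the formula is satisfiable, then $G$ has a clique of at least $N^\beta$ vertices;*

(b) *if the formula is far, then $G$ contains no $K_{t,t}$.*

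PROOF. Let $q>0$ be a small constant, and put
$$\lambda=\frac{q^3\epsilon}{6\Delta},\qquad N=\big\lceil(1-q)^{-m}e^{\lambda m/4}\big\rceil,\qquad \beta=\frac{\lambda}{5},\qquad t=\Big\lceil\frac3\lambda\Big\rceil .$$
For small enough $q$ we have $N\le2^{\eta m}$.

The vertices of $G$ are $N$ independent random partial assignments, called *samples*. In a sample, each variable independently gets the value 0 with probability $q$, gets the value 1 with probability $q$, and otherwise stays unassigned. A sample is *valid* if there is no clause all of whose literals it sets to false. Two samples are adjacent if both are valid and they agree on every variable that both assign.

The samples that agree with a fixed satisfying assignment form a clique. Their number is binomial, with mean $N(1-q)^m\ge e^{\lambda m/4}$. Since $N^\beta\le2^{\lambda m/5}$, this proves (a).

For (b), consider vectors $z\in\{0,1,\mathrm{left},\mathrm{right}\}^m$. A sample *fits $z$ on the left* if it is valid, leaves the variables marked "right" unassigned, and contradicts no 0 or 1 entry of $z$. Fitting on the right is defined symmetrically. Let $\mu_1(z)$ and $\mu_2(z)$ be the probabilities of these two events.

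For every $K_{t,t}$ in $G$ there is a $z$ that one side fits on the left and the other fits on the right. Indeed, a variable that is assigned on both sides gets the same value from all the samples of the $K_{t,t}$ that assign it. Every other variable can be marked "left" or "right".

We claim that for every $z$,
$$\mu_1(z)\mu_2(z)\le(1-q)^{2m}e^{-\lambda m}.\tag{1}$$
Suppose that $j$ variables are marked "left" or "right". If validity is ignored, the product equals
$$(1-q)^{2(m-j)}(1-2q)^j\le(1-q)^{2m}(1-q^2)^j.$$
This gives (1) when $j\ge\epsilon m/(2\Delta)$. Otherwise, the 0 and 1 entries of $z$ alone falsify at least $\epsilon m/2$ clauses. Among these we can find $\epsilon m/(6\Delta)$ clauses with pairwise disjoint sets of variables. Condition on a sample meeting all the requirements for fitting on the left except validity. It then falsifies each of these clauses independently, with probability at least $q^3$. So it is valid with probability at most $e^{-\lambda m}$, and (1) follows.

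The probability that $G$ contains a $K_{t,t}$ is therefore at most
$$\sum_z\big(N^2\mu_1(z)\mu_2(z)\big)^t\le4^m\big(4e^{-\lambda m/2}\big)^t\le4^t\big(4e^{-3/2}\big)^m,$$
which tends to zero. □

3.2. *Planting the Pattern.* Excluding $K_{t,t}$ is not enough for our purpose. The hypercube, for instance, contains no $K_{2,3}$. We now exclude every dense part of the pattern, while keeping a full copy of it in the satisfiable case.

Let $H$ be the graph of $A$, and let $d$ be its maximum degree. We assume that
$$n\le N^{14c}\qquad\text{and}\qquad d^{2t+4}\le N^{\beta/8}.\tag{2}$$
In particular, $d\le N$.

Color $H$ greedily with $d^2+1$ colors, so that vertices at distance one or two get different colors. Give every vertex of $G$ one of these colors, independently and uniformly at random. The vertices of $Q$ are the pairs $(i,u)\in S\times V(G)$ in which $i$ and $u$ have the same color. Two pairs $(i,u)$ and $(j,v)$ are adjacent if $ij\in E(H)$ and $uv\in E(G)$. The induced subgraph $P$ is obtained by keeping each vertex of $Q$ independently with probability $N^{-\beta/2}$.

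For the folding step we also need a blow-up $H^*$ of $H$. It has $d$ copies of each vertex of $H$, and a copy of $i$ is adjacent to a copy of $j$ whenever $ij\in E(H)$. Thus $H^*$ contains $H$ and has maximum degree $d^2$.

LEMMA 5. *There is a constant $C=C(c,\beta,t)$ such that, under (2), the following holds with high probability:*

(a) *if $G$ has a clique of at least $N^\beta$ vertices, then some map $i\mapsto(i,u_i)$ embeds $H[S]$ in $P$;*

(b) *if $G$ contains no $K_{t,t}$, then every common subgraph $F$ of $H^*$ and $P$ has at most $C|V(F)|$ edges.*

PROOF. (a) Fix $i\in S$. As $u$ ranges over the clique, the events $(i,u)\in V(P)$ are independent. Each has probability $N^{-\beta/2}/(d^2+1)\ge N^{-3\beta/4}$. Hence, with probability at least $1-n\exp(-N^{\beta/4})$, every $i\in S$ has a clique vertex $u_i$ with $(i,u_i)\in V(P)$. If $ij\in E(H)$, then $u_i$ and $u_j$ have different colors. They are therefore distinct, and so they are adjacent in $G$.

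(b) Fix the colors. We first show that the neighbors of a vertex $(i,u)$ of $Q$ have distinct second coordinates. If $(j,v)$ and $(j',v)$ are neighbors, then $j$ and $j'$ have the same color and are both adjacent to $i$, so $j=j'$. It follows that $Q$ has maximum degree at most $N$. It also follows that a $K_{t,t}$ in $Q$ would project to a $K_{t,t}$ in $G$. Hence any $t$ vertices of $Q$ have fewer than $t$ common neighbors.

Choose an integer $C\ge8(28c+3)/\beta$ so large that a binomial variable with parameters $C$ and $\beta/48$ is less than $t$ with probability at most $\beta/48$. It suffices to exclude connected common subgraphs of minimum degree at least $C$. Statement (b) then follows by repeatedly deleting a vertex of minimum degree.

Let $F$ be a connected graph with $v$ vertices and minimum degree at least $C$. Note that $v>C$. We claim that $F$ has a connected vertex set $R$ with $|R|\le\beta v/8$, such that every vertex outside $R$ has at least $t$ neighbors in $R$. Select each vertex with probability $\beta/48$, and then add all vertices that have fewer than $t$ selected neighbors. Some outcome is a set of at most $\beta v/24$ vertices, and this set has the required neighbors. In particular, it is dominating. A disconnected dominating set of a connected graph has two components at distance at most three, and these can be joined by adding at most two vertices. Thus we can make the set connected while at most tripling its size. This proves the claim.

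A *skeleton* consists of such a set $R$, a spanning tree on $R$, and $t$ edges into $R$ from each of the other vertices. If $F$ is a common subgraph of $H^*$ and $P$, then some skeleton in $H^*$ with $v$ vertices embeds in $P$. We bound the probability of this event by counting. The use of a small set that nearly determines the whole object is familiar from Kleitman and Winston [11].

Both $H^*$ and $Q$ have at most $N^{14c+1}$ vertices. The vertex set of a skeleton is traced by a walk of length less than $2v$ in $H^*$, so there are at most $N^{14c+1}d^{4v}$ choices for it. There are at most $2^v$ choices for $R$. The edges are determined when each vertex names its parent in the tree or its $t$ neighbors in $R$, which gives at most $d^{2tv}$ choices. So $H^*$ contains at most
$$N^{14c+1}\big(2d^{2t+4}\big)^v$$
skeletons with $v$ vertices.

To embed a given skeleton in $Q$, we place the root of its tree, then the rest of $R$ along the tree, and then the other vertices. Each of the latter must go to a common neighbor of $t$ vertices that are already placed. Hence there are at most $N^{14c+1}N^{\beta v/8}t^v$ embeddings. Each of them survives in $P$ with probability $N^{-\beta v/2}$.

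By (2), and since $2t\le N^{\beta/8}$ for large $N$, the probability that some skeleton embeds in $P$ is at most
$$\sum_{v>C}N^{28c+2}\big(2t\,d^{2t+4}N^{\beta/8-\beta/2}\big)^v\le\sum_{v>C}N^{28c+2-\beta v/8}=O(1/N).\qquad\square$$

3.3. *Folding the Host.* The graph $P$ may be much larger than the pattern, so it cannot serve as the host. Choose $h(x)\in\{1,\dots,k\}$ uniformly and independently for all $x\in V(P)$. Let $B$ be the graph on $\{1,\dots,n\}$ whose edges are the pairs $h(x)h(y)$ with $xy\in E(P)$ and $h(x)\ne h(y)$.

Folding identifies many vertices, and it may create dense subgraphs. We show that, with high probability, none of these occurs in the pattern.

LEMMA 6. *Assume (2), $k\ge N^7$, and $k\ge n^{1/c}$. Let $C'=(4c+6)C$, and consider the instance $(A,B)$ for large $N$.*

(a) *If $P$ satisfies the conclusion of Lemma 5(a), then $OPT\ge w(S)/16$ with probability at least $\frac1{15}$.*

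(b) *If $P$ satisfies the conclusion of Lemma 5(b), then $OPT\le C's_k(A)$ with high probability.*

PROOF. (a) Call $i\in S$ *good* if $h(i,u_i)\ne h(j,u_j)$ for all $j\in S\setminus\{i\}$. Both ends of a given edge of $H[S]$ are good with probability $(1-1/k)(1-2/k)^{k-2}\ge\frac18$. The weight of the edges with two good ends thus has mean at least $w(S)/8$, and it never exceeds $w(S)$. So it is at least $w(S)/16$ with probability at least $\frac1{15}$. Map each good $i$ to $h(i,u_i)$, and extend this map to a permutation.

(b) Fix a set $U$ of $v\ge1$ pattern vertices and an injection $\pi:U\to\{1,\dots,k\}$. Put $r=(2c+3)v$. Consider the forests in $P$ that have $r$ edges and no isolated vertices. Call such a forest *bad* if $h$ maps each of its edges to a pair $\pi(i)\pi(j)$ with $ij\in E(H[U])$. We first show that, with high probability, there is no bad forest for any $U$ and $\pi$.

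The graph $P$ has at most $kN$ vertices and maximum degree at most $N$. An ordered list of $g$ rooted plane trees, each with at least one edge and with $r$ edges in total, has at most $8^r$ possible shapes. Indeed, it is determined by its depth-first traversal, with at most $4^r$ choices, and by the sizes of the trees, with at most $2^r$ choices. Hence the number of our forests with $g$ components is at most $8^r(kN)^gN^r/g!$.

For such a forest to be bad, each root must be mapped into $\pi(U)$, which has probability $v/k$. Every other vertex has at most $d$ permitted images once the image of its parent is known. So the probability that there is a bad forest for $U$ and $\pi$ is at most
$$\sum_{g=1}^{r}\frac{8^r(kN)^gN^r}{g!}\Big(\frac vk\Big)^g\Big(\frac dk\Big)^r\le e^v\Big(\frac{8N^3}{k}\Big)^r\le e^vk^{-r/2}.$$
There are at most $(nk)^v\le k^{(c+1)v}$ choices of $U$ and $\pi$. The total probability is therefore at most $\sum_{v\ge1}(e/\sqrt k)^v$, which tends to zero. From now on we assume that there is no bad forest.

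Let $F$ be a subgraph of $H$ with $v\ge1$ vertices, none of them isolated, and let $\pi$ embed $F$ in $B$. We claim that
$$|E(F)|\le C'v.\tag{3}$$
For each edge $ij$ of $F$, choose one edge of $P$ that $h$ maps to $\pi(i)\pi(j)$. The chosen edges are distinct. Together with their ends they form a subgraph $F'$ of $P$, with $|E(F')|=|E(F)|$.

Since there is no bad forest, a spanning forest of $F'$ has fewer than $r$ edges. Since $F'$ has no isolated vertices, $|V(F')|<2r=(4c+6)v$.

Moreover, $F'$ is isomorphic to a subgraph of $H^*$. Indeed, each edge of $F$ at $i$ supplies exactly one vertex $x$ of $F'$ with $h(x)=\pi(i)$, and every such vertex arises in this way. So there are at most $d$ of them, and we can send them to distinct copies of $i$. This map is injective and preserves edges. The conclusion of Lemma 5(b) now gives $|E(F')|\le C|V(F')|$, and (3) follows.

Finally, let $\pi$ be any permutation, and let $E_\pi$ be the set of pattern edges that it maps to edges of $B$. For $\theta\ge0$ let
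$$U_\theta=\{i:\ \pi(i)\le k,\ \max_ja_{ij}>\theta\}.$$
An edge of $E_\pi$ of weight greater than $\theta$ has both ends in $U_\theta$. By (3), there are at most $C'|U_\theta|$ such edges. Hence the value of $\pi$ is at most
$$\int_0^\infty C'|U_\theta|\,d\theta=C'\sum_{i:\,\pi(i)\le k}\max_ja_{ij}\le C's_k(A).\qquad\square$$

PROOF OF THEOREM 3. Apply Lemma 4 with $\eta=\delta/(50c^2)$ to obtain $\beta$ and $t$. Take $C'$ from Lemma 6, and put
$$\kappa=17C',\qquad\gamma=\frac{\beta}{224c(t+2)}.$$
These constants do not depend on the patterns. Suppose that an algorithm as in the theorem exists.

Given a formula, build $G$ and run the given procedure with $M=N^{7c}$. Then $n\le N^{14c}$ and $k\ge n^{1/c}\ge N^7$. Also,
$$d^{2t+4}\le N^{14c\gamma(2t+4)}=N^{\beta/8}.$$
So Lemmas 5 and 6 apply. Build $B$, run the algorithm on $(A,B)$, and accept if the returned permutation has value greater than $C's_k(A)$.

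A far formula is accepted with probability $o(1)$. For a satisfiable formula, with probability at least $\frac1{30}-o(1)$ the returned value is at least
$$\frac{\kappa\, s_k(A)}{w(S)}\cdot\frac{w(S)}{16}>C's_k(A).$$
A constant number of repetitions therefore gives bounded error. The total time, including arithmetic on the weights, is $O(n^{3c})=O(N^{42c^2})=O(2^{\delta m})$. This contradicts Gap-ETH. □

**4. Tight Bounds.** We now combine the results of Sections 2 and 3.

4.1. *Growing Patterns.*

COROLLARY 7. *Assume Gap-ETH. Consider a constructible family of graphs whose $n$-vertex members have maximum degree $n^{o(1)}$ and a core of $n^{\Omega(1)}$ vertices. For these patterns, with hosts of the same order, the ratio $1/(16D)$ is attainable in polynomial time, and no ratio $\omega(1/D)$ is.*

PROOF. The algorithm is given by Theorem 1. For the lower bound, let $S$ be the vertex set of the core, which is computable in polynomial time. Then $s_k(A)\le k$ and $w(S)\ge Dk/2$. Given a polynomial time algorithm, choose $c$ large enough to cover its running time, the construction of $A$ and $S$, and the condition $k\ge n^{1/c}$. The degrees are eventually at most $n^\gamma$. By Theorem 3, the algorithm fails to attain the ratio $2\kappa/D$ on infinitely many members of the family. □

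A $d$-regular graph is its own core and has $D=d$. Thus, within the stated range of degrees, hypercubes, powers of a cycle, disjoint cliques, and explicit regular expanders all have best ratio $\Theta(1/d)$.

4.2. *Fixed Patterns and Hereditary Classes.* In this subsection the host may be arbitrarily larger than the pattern.

COROLLARY 8. *Assume Gap-ETH, and let $c\ge2$ be an integer. For every fixed weighted pattern $A$, the ratio $s(A)/(6w(A))$ is attainable with $O(n^2)$ operations, and the ratio $\kappa\, s(A)/w(A)$ is not attainable in time $O(n^c)$. Here $\kappa$ depends only on $c$.*

PROOF. The first claim is Theorem 2. For the second, apply Theorem 3 to the procedure that pads $A$ to order $M$ and takes all the vertices as $S$. □

In particular, under Gap-ETH a class of weighted patterns has a constant-factor approximation in time $f(k)n^{O(1)}$, where $k$ is the order of the pattern, if and only if $w(A)/s(A)$ is bounded on the class.

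A class of graphs is *hereditary* if it is closed under taking induced subgraphs.

COROLLARY 9. *Assume Gap-ETH. QAP with patterns from a hereditary class has a polynomial time constant-factor approximation if and only if the class has bounded degeneracy.*

PROOF. If the degeneracy is bounded, apply Theorem 1. Otherwise, the cores of the members belong to the class and have unbounded minimum degree. A graph of minimum degree $D$ has $s(A)/w(A)\le2/D$. Given an exponent $c$ and a ratio $\alpha>0$, choose such a member with $2\kappa/D<\alpha$ and apply Corollary 8. □

4.3. *Constraint Satisfaction.* An instance of MAXIMUM 2-CSP on a graph $H$ consists of a domain of size $N$ and a binary relation for each edge of $H$. The goal is to assign domain elements to the vertices so as to satisfy as many relations as possible.

COROLLARY 10. *Assume Gap-ETH. For every integer $c\ge2$ there is a constant $C$ such that the following holds for every fixed graph $H$ of degeneracy $D\ge1$. MAXIMUM 2-CSP on $H$ has a $1/D$-approximation in time $O(N^2)$, and it has no approximation with ratio greater than $2C/D$ in time $O(N^c)$. Hence a class of constraint graphs has a polynomial time constant-factor approximation if and only if its degeneracy is bounded.*

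PROOF. Split $H$ into $D$ forests, solve the problem on each forest by dynamic programming, and return the best assignment. This is polynomial also when $H$ is part of the input.

For the lower bound, let $S$ be the vertex set of the core of $H$. Given a formula, build $G$ with the same $\eta$ as in the proof of Theorem 3, and then build $P$. Since $H$ is fixed, (2) holds for large $N$. The domain is $V(G)$. The relation on an edge $ij$ of $H[S]$ consists of the pairs $(u,v)$ for which $(i,u)$ and $(j,v)$ are adjacent vertices of $P$. All other relations are empty.

The following statements hold with high probability, by Lemmas 4 and 5. If the formula is satisfiable, then some assignment satisfies all the relations of $H[S]$, and there are at least $D|S|/2$ of them. If the formula is far, then every assignment satisfies at most $C|S|$ relations, because the satisfied edges form a common subgraph of $H$ and $P$ on at most $|S|$ vertices. A ratio greater than $2C/D$ would distinguish the two cases in time $O(2^{\delta m})$. □

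REMARK 11. Two restrictions in Theorem 3 cannot be dropped. First, $\kappa$ must depend on $c$, since the pattern $K_c$ is solved exactly in time $O(n^c)$ and has $w(A)/s(A)=(c-1)/2$. Second, some bound on the degrees is needed. For a $d$-regular pattern, a random permutation collects in expectation a $d/(n-1)$ fraction of the total host weight, and this is $\omega(1/d)$ when $d=\omega(\sqrt n)$. We do not determine the best polynomial time ratio for growing patterns of polynomially large degree, or in general for growing patterns whose core has $n^{o(1)}$ vertices.
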